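\documentclass[onecolumn,10pt,journal,letterpaper]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left( #1 \right)}
\newcommand{\PR}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\Ind}[1]{\mathds{1}_{\left\{ #1 \right\}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tD}{\tilde{D}}

\begin{document}

\title{A direct proof of the exact random coding formula for one shot lossy source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
\textit{Elkayam and Feder expressed the expected distortion of a code with $M\geq 2$ independent codewords drawn from $Q_Y$ as an integral of a functional $\tD(w,Q_Y)$. We prove their formula directly from the definitions, with no auxiliary lemma. Each codeword contributes its distortion times the probability that no other codeword beats it, and writing that probability as an integral gives the formula. The probability integral transform, the quantile function, the law of a minimum and integration by parts are not needed. The proof holds for any nonnegative measurable distortion on arbitrary alphabets. For finite alphabets, we also give short proofs of the accompanying achievability and converse bounds.}

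\section{Introduction}
A one shot coding theorem describes the performance of codes of a given size, with no block structure and no passage to a limit. For lossy compression under an average distortion criterion, Elkayam and Feder \cite{EF20} gave such a description through a single functional $\tD(w,Q_Y)$. Their main result \cite[Theorem 2]{EF20} states that the expected distortion of a random code is exactly a weighted average of this functional over $w$.

The proof in \cite{EF20}, like its later version in \cite[Theorem 10]{EF26b}, has three stages:
\begin{enumerate}
	\item \textbf{Uniformity}: The randomized rank of a codeword's distortion is shown to be uniform on $[0,1]$.
	\item \textbf{Inversion}: A monotone map from ranks back to distortions is constructed. The least distortion then becomes a function of the least of $M$ uniform variables.
	\item \textbf{Integration}: The density of that minimum is computed, the resulting integral is integrated by parts, and the primitive is translated back into $\tD(w,Q_Y)$.
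\end{enumerate}
In this paper we show that all three stages can be dropped. We do not look for the distribution of the least distortion. We ask instead for the probability that a given codeword is the one selected, and independence answers this at once. The conditioning involved is familiar from channel coding and from order statistics. Section \ref{sec:known} credits these sources and compares the proofs.

\subsection{Notation}
We keep the notation of \cite{EF20}. The variables $X\sim P_X$, $Y\sim Q_Y$ and $U$ are independent, and $U$ is uniform on $[0,1]$. The symbol $\mathbb{E}$ averages over all the random variables in its argument, while $Q_Y\{\cdot\}$ is a probability over $Y$ alone. Logarithms are natural.

\section{Problem setting}
The source $X$ takes values in $\cX$, the reproduction alphabet is $\cY$, and the distortion is $d:\cX\times\cY\to[0,\infty)$. A \textbf{code} of size $M$ is a list $\cC=(y_1,\dots,y_M)\in\cY^M$. Its average distortion and, for a positive integer $e^R$, the best distortion at rate $R$ are:
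\begin{equation}
D(P_X,\cC)\triangleq\E{\min_i d(X,y_i)},\qquad
D(P_X,R)\triangleq\min_{\cC\in\cY^{e^R}}D(P_X,\cC).
\end{equation}
Codes in \cite{EF20} are sets. For $e^R\leq|\cY|$ this gives the same optimum, since replacing a repeated codeword by a new one cannot increase the distortion.

As in \cite{EF20}, the alphabets are finite and $d_{max}$ is the largest value of $d$. Theorem \ref{thm:exact} and Corollary \ref{cor:uniform} do not need this assumption. There $\cX$ and $\cY$ may be any measurable spaces, and $d$ any jointly measurable nonnegative function, bounded or not.

\section{Achievability bound}
A random code consists of codewords $Y_1,\dots,Y_M$ drawn from $Q_Y$, independently of each other and of $X$.

\subsection{Pairwise correct probability}
\begin{definition}[\cite{EF20}]
For $x\in\cX$, $y\in\cY$, $u\in[0,1]$ and $w\in(0,1]$:
\begin{align}
p_{c,x,y,u}&\triangleq Q_Y\{d(x,Y)<d(x,y)\}+u\cdot Q_Y\{d(x,Y)=d(x,y)\},\label{eq:pc}\\
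\tD(w,Q_Y)&\triangleq w^{-1}\cdot\E{d(X,Y)\cdot\Ind{p_{c,X,Y,U}\leq w}}.\label{eq:Dtilde}
\end{align}
\end{definition}
Say that $(y',u')$ \emph{beats} $(y,u)$ at $x$ if $d(x,y')<d(x,y)$, or if $d(x,y')=d(x,y)$ and $u'<u$. Since $\PR{U<u}=u$, the definition \eqref{eq:pc} reads:
\begin{equation}\label{eq:beats}
p_{c,x,y,u}=\PR{(Y,U)\text{ beats }(y,u)\text{ at }x}.
\end{equation}
On general alphabets this is a measurable function of $(x,y,u)$, being the integral of a jointly measurable indicator.

\subsection{Random coding performance}
The first statement is \cite[Theorem 2]{EF20}, where the size of the code is written as $M=e^R+1$.

\begin{theorem}[Exact random coding formula]\label{thm:exact}
For every $P_X$, every $Q_Y$ and every integer $M\geq2$:
\begin{equation}\label{eq:exact}
\E{\min_{1\leq i\leq M} d(X,Y_i)}=\int_0^1\tD(w,Q_Y)\,G_M'(w)\,dw,
\end{equation}
where $G_M(w)=-(1-w)^{M-1}((M-1)w+1)$. For unbounded $d$, the equality is in $[0,\infty]$.
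\end{theorem}

The uniformity property, from which the proof in \cite{EF20} starts, is here a by-product of the proof.

\begin{corollary}\label{cor:uniform}
For every $x$, the random variable $p_{c,x,Y,U}$ is uniform on $[0,1]$.
\end{corollary}

\begin{corollary}\label{cor:upper}
Let the alphabets be finite. For every integer $M\geq1$, every $w\in(0,1)$ and every $s\in[(1-w)^{M-1},1]$:
\begin{align}
\E{\min_i d(X,Y_i)}&\leq(1-s)\cdot\tD(w,Q_Y)+s\cdot\tD(1,Q_Y),\label{eq:upper1}\\
\E{\min_i d(X,Y_i)}&\leq\tD(w,Q_Y)+d_{max}\cdot(1-w)^M.\label{eq:upper2}
\end{align}
\end{corollary}

If $M=e^R+1$ and $w=e^{-(R-\lambda)}$ with $\lambda<R$, then $(1-w)^{M-1}\leq e^{-e^\lambda}$. So $s=e^{-e^\lambda}(e^\lambda+1)\leq1$ is admissible in \eqref{eq:upper1}, and this choice gives \cite[Corollary 3]{EF20}.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Attach to the codewords uniform variables $U_1,\dots,U_M$ on $[0,1]$, independent of each other and of everything else. Say that $i$ \emph{wins} if no pair $(Y_j,U_j)$ with $j\neq i$ beats $(Y_i,U_i)$ at $X$. Then:
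\begin{align*}
\E{\min_i d(X,Y_i)}
&\overset{(a)}{=}\sum_{i=1}^M\E{d(X,Y_i)\cdot\Ind{i\text{ wins}}}\\
&\overset{(b)}{=}\E{d(X,Y)\cdot M(1-p_{c,X,Y,U})^{M-1}}\\
&\overset{(c)}{=}\E{d(X,Y)\int_0^1\Ind{p_{c,X,Y,U}\leq w}\,w^{-1}G_M'(w)\,dw}\\
&\overset{(d)}{=}\int_0^1\tD(w,Q_Y)\,G_M'(w)\,dw.
\end{align*}
\begin{itemize}
	\item (a): The $U_i$ are almost surely distinct, so exactly one index wins. Its distortion is the least one.
	\item (b): Given $(X,Y_i,U_i)$, the other $M-1$ pairs are independent, and by \eqref{eq:beats} each beats $(Y_i,U_i)$ with probability $p_{c,X,Y_i,U_i}$. Each of the $M$ triples $(X,Y_i,U_i)$ is distributed as $(X,Y,U)$.
	\item (c): We have $w^{-1}G_M'(w)=M(M-1)(1-w)^{M-2}$, whose integral over $[p,1]$ is $M(1-p)^{M-1}$.
	\item (d): The integrand is nonnegative, so we may exchange the integral and the expectation, and then apply \eqref{eq:Dtilde}.\qedhere
\end{itemize}
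\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Fix $X=x$ and repeat steps (a) and (b) without the factor $d$. This gives $1=M\cdot\E{(1-p_{c,x,Y,U})^{M-1}}$ for all $M\geq2$. Thus $1-p_{c,x,Y,U}$ has the moments of the uniform distribution. By the Weierstrass approximation theorem, a distribution on $[0,1]$ is determined by its moments.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Let $\theta=(1-w)^{M-1}$. Consider the encoder that selects the first $i\leq M-1$ with $p_{c,X,Y_i,U_i}\leq w$, and selects $M$ if there is none. Given $X$, these trials are independent, and each succeeds with probability $w$ by Corollary \ref{cor:uniform}. The selected distortion is at least the minimum, so:
\begin{align*}
\E{\min_i d(X,Y_i)}
&\leq\sum_{i=1}^{M-1}(1-w)^{i-1}\,\E{d(X,Y)\cdot\Ind{p_{c,X,Y,U}\leq w}}+\theta\cdot\E{d(X,Y)}\\
&=(1-\theta)\cdot\tD(w,Q_Y)+\theta\cdot\tD(1,Q_Y).
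\end{align*}
This is \eqref{eq:upper1} at $s=\theta$. It also holds at $s=1$, because the minimum is at most $d(X,Y_1)$. The right side of \eqref{eq:upper1} is affine in $s$, so it holds on all of $[\theta,1]$.

Splitting $\E{d(X,Y)}$ according to whether $p_{c,X,Y,U}\leq w$ gives $\tD(1,Q_Y)\leq w\cdot\tD(w,Q_Y)+(1-w)\cdot d_{max}$. Substituting this into the case $s=\theta$, and using $1-\theta+\theta w\leq1$, proves \eqref{eq:upper2}.
\end{proof}

\section{Converse bound}
For $z\geq0$, let $\hat{D}(z)\triangleq\inf_{Q_Y}\tD(e^{-z},Q_Y)$. The identity below is \cite[Theorem 7]{EF20}. The two-sided estimate implies \cite[(9)--(10)]{EF20}, whose last term has an additional factor $e^\lambda+1$.

\begin{theorem}\label{thm:converse}
Let the alphabets be finite and let $M=e^R$ be a positive integer. If $\cC$ is a code of size $M$ and $Q_Y^{\cC}$ is the distribution of a uniformly chosen entry of $\cC$, then:
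\begin{equation}\label{eq:fixed}
D(P_X,\cC)=\tD(M^{-1},Q_Y^{\cC}).
\end{equation}
Moreover:
\begin{equation}\label{eq:sandwich}
\hat{D}(R)\leq D(P_X,R)\leq\inf_{\lambda<R}\left\{\hat{D}(R-\lambda)+d_{max}\cdot e^{-e^\lambda}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $Q_Y=Q_Y^{\cC}$ and fix $x$. If a codeword $y$ has $d(x,y)>\min_i d(x,y_i)$, then both probabilities in \eqref{eq:pc} are at least $M^{-1}$, so $p_{c,x,y,U}>M^{-1}$ almost surely. Hence $d(x,Y)=\min_i d(x,y_i)$ almost surely on the event $\{p_{c,x,Y,U}\leq M^{-1}\}$. This event has probability $M^{-1}$ by Corollary \ref{cor:uniform}, so:
\[
M\cdot\E{d(x,Y)\cdot\Ind{p_{c,x,Y,U}\leq M^{-1}}}=\min_i d(x,y_i).
\]
Averaging over $x$ proves \eqref{eq:fixed}. Applied to an optimal code, it gives the lower bound in \eqref{eq:sandwich}.

For the upper bound, the optimal code is at least as good as the average random code. Apply \eqref{eq:upper2} with $w=e^{-(R-\lambda)}$, use $(1-w)^M\leq e^{-Mw}=e^{-e^\lambda}$, and take the infimum over $Q_Y$ and $\lambda$.
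\end{proof}

\section{Relation to known proofs and bounds}\label{sec:known}
Theorem \ref{thm:exact} is due to Elkayam and Feder. Their proof uses the three parts of \cite[Proposition 1]{EF20}, the inverse map and its monotonicity \cite[(5)--(6)]{EF20}, and the law of a minimum \cite[Proposition 11]{EF20}. It ends with an integration by parts and a separate computation of the primitive. The argument outlined in \cite[Section III-B]{EF26b} takes the same route, with uniformity and the inverse map collected in \cite[Lemma 8]{EF26b}. Steps (a)--(d) use none of these facts.

The closest precedent for step (b) is the same authors' analysis of \emph{channel} coding. They break ties by auxiliary uniform variables, as in \eqref{eq:beats}, and note that the transmitted codeword survives $M-1$ competitors with conditional probability $(1-p)^{M-1}$, where $p$ is the pairwise error probability. See \cite[Theorem 8]{EF26a} and \cite[Proposition 1(i) and (2)]{EF26b}. For lossy compression, the opening of \cite[Section III]{EF26b} regards this rank argument as insufficient, because a distortion is a value and not an event, and introduces the inverse map for that reason. Step (a) shows that the rank argument does suffice. Once we sum over the identity of the winner, the value $d(X,Y_i)$ is fixed by the conditioning, and only the probability of an event remains to be found.

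Summing over the winner is itself the textbook way to derive the density of an extreme order statistic \cite{DN03}. It is also used for best-of-$n$ sampling, for example in \cite[Appendix B.2]{SWDFF26}, where ties are handled by a binomial sum. Step (c) writes a monotone weight as a mixture of indicators, a standard device in the theory of spectral risk measures \cite{Ace02}. We claim none of these devices as new. Our contribution is to observe that together they prove \eqref{eq:exact} straight from \eqref{eq:pc} and \eqref{eq:Dtilde}.

For a single source symbol, an identity equivalent to \eqref{eq:exact} was known earlier in mathematical finance. The expected minimum of independent copies is, up to sign, the risk measure Alpha V@R of Cherny and Madan \cite{CM06}, and it is a mixture of conditional values at risk (CVaR). Sun and Yao \cite[Theorem 3]{SY17}, who credit the statement to Cherny and Orlov, prove this for square integrable variables. They derive a tail integral formula for CVaR from its variational definition and its minimizing quantile. They then write the expected extreme as a second tail integral, and match the two by a scalar identity and Fubini's theorem. To reach \eqref{eq:exact} along that route, one must also identify \eqref{eq:Dtilde} with a CVaR in the presence of ties. The proof above needs neither the tail integrals nor this identification.

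The remaining results are included to show that the coding bounds do not need the inverse map either. Corollary \ref{cor:uniform} is the classical randomized probability integral transform, see \cite{Rus09}. The encoder in Corollary \ref{cor:upper} is ordinary rejection sampling. An upper bound of the type \eqref{eq:sandwich}, without the factor $e^\lambda+1$, is already stated in \cite[Section III]{EF26b}.

\section{Concluding remarks}
The exact random coding formula rests on two facts: exactly one codeword wins, and its competitors are independent. The factor $d(X,Y_i)$ is only carried along. Consequently, if the winner is still chosen by $d$ but is charged another nonnegative measurable cost $\rho(x,y)$, the same four steps apply. For $M\geq2$, they show that its expected cost is:
\[
\int_0^1 w^{-1}\,\E{\rho(X,Y)\cdot\Ind{p_{c,X,Y,U}\leq w}}\,G_M'(w)\,dw.
\]
The formula therefore also covers a mismatched encoder with random tie breaking, for which the cost need not be a function of the rank at all.

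\end{document}
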